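\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title{Sharp convergence rates for finite-time Cholesky factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-time Cholesky method of Manavalan and Sch\"onlieb factors a
positive semi-definite matrix without pivoting. Its known residual bound in
the evolution time $T$ is $\mathcal O(1/T)$, with an unspecified dependence
on the matrix. We show that the residual is $-1/(1+2T)$ times a coordinate
projector, up to a remainder whose exponential rate we determine exactly.
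The worst case over a bounded set of matrices is instead of order
$T^{-1/2}$, and we prove a bound with optimal constants. Changing only the
diagonal of the factor gives exponential convergence for every semi-definite
matrix, together with the bound $5\sqrt n/T$ for all $n\times n$ such
matrices and all $T\ge1$. We also find the exact order of the worst residual
at distance $\epsilon$ from the semi-definite cone. A $4\times4$ example
shows that the method is not backward stable in double precision.
\end{abstract}

\section{Introduction}

A symmetric positive semi-definite matrix $A\in\mathbb R^{n\times n}$ can be
written as
\begin{equation}
A=LL^\top
\end{equation}
with $L$ lower triangular. This Cholesky factorization is the usual route to
linear solves, determinants and Gaussian samples when $A$ is definite. The
standard recursion divides each column by the square root of a pivot, so it
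needs protection when $A$ is singular or nearly so.

Manavalan and Sch\"onlieb \cite{MS} replace the square root and its
reciprocal by two scalar functions, obtained by stopping a dynamical system
at time $T$. The resulting finite-time factor $L_T$ requires no permutations.
Their Theorem 2.1 states that $L_T$ converges exponentially when $A\succ0$.
Their Theorem 2.2 states that, for $A\succeq0$,
\begin{equation}\label{eq:known}
\|A-L_TL_T^\top\|_F\le \bar C\,T^{-1},\qquad T\ge T_0,
\end{equation}
where $\bar C$ and $T_0$ depend on $A$ in an unspecified way. To choose $T$,
one needs to know that dependence. One also needs to know what happens when
the stored matrix is slightly indefinite. This paper settles both questions
and improves the rate in \eqref{eq:known}.

\subsection{Previous work}

The closest work is \cite{MS}, and we know of no later analysis of the
method. Besides the two theorems, it exhibits the constant
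$\sqrt{\text{nullity}}/2$ in one experiment and leaves backward stability
open. The induction given there for \eqref{eq:known} alters the initial value
of the flow. Its last step bounds the new off-diagonal residual by a
constant, which does not imply decay. Our proofs are independent of it and
treat the algorithm as printed.

The established tool for semi-definite matrices is \emph{complete pivoting}.
Higham \cite{Hi} showed that the sensitivity of a Schur complement, and with
it the backward error, is governed by $A_{11}^{-1}A_{12}$. The same mechanism
underlies Lemma~\ref{lem:compare}. Our unstable matrices are bidiagonal
relatives of Kahan's example \cite{Ka}, in which the diagonal of a triangular
matrix conceals a much smaller singular value.

\emph{Modified Cholesky methods} \cite{GM,FO} factor $A+\Delta$, choosing a
diagonal matrix $\Delta$ during the elimination. \emph{Diagonal loading}
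fixes $\Delta$ in advance. Our starting point is that $L_T$ agrees, off the
diagonal, with a modified Cholesky factor. We combine this observation with
the classical description of a Schur complement as a minimum \cite{An}.

A further option is \emph{pivot skipping}, common in interior-point codes.
In Wright's analysis \cite{Wr} the error is of the order of the square root
of the skipping tolerance. The rate $T^{-1/2}$ below is the finite-time
counterpart of that effect.

\subsection{Contributions}

The results are as follows.
\begin{enumerate}
\item For every $A\succeq0$ we find the leading term of the residual, the
exact exponential order of the remainder, and the limit of $L_T$. We also
bound the remainder explicitly (Theorem~\ref{thm:fixed}). This contains both
theorems of \cite{MS}.
\item We bound the residual for all $A\succeq0$ and all $T>0$, with optimal
constants. On the unit ball the worst case has order $T^{-1/2}$, so
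\eqref{eq:known} cannot be made uniform (Theorem~\ref{thm:uniform}).
\item We give a rule for the diagonal of the factor that costs
$\mathcal O(n^2)$ operations and never increases the residual. It makes
convergence exponential on the whole cone, and it gives a $1/T$ bound whose
constant does not depend on $A$ (Theorem~\ref{thm:diagonal}).
\item For $-\epsilon I\preceq A\preceq I$ we prove matching upper and lower
bounds in $T$ and $\epsilon$. Up to logarithms, which we also determine, the
best attainable worst-case residual is $\epsilon^{1/(2n-1)}$ for the original
method and $\epsilon^{1/n}$ with the new diagonal (Theorem~\ref{thm:near}).
\end{enumerate}
Sections~\ref{sec:scalar} and \ref{sec:variational} prepare the tools, and
Sections~\ref{sec:T}--\ref{sec:near} prove the theorems.
Section~\ref{sec:examples} gives examples, one of which answers the stability
question of \cite{MS} in the negative.

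\section{Finite-time Cholesky factorization}

Write $\mathcal A$ for the cone of positive semi-definite $n\times n$
matrices, $\|\cdot\|$ for the Euclidean and spectral norms, and
$\alpha^\pm=\max\{\pm\alpha,0\}$. For $T>0$ and $\alpha\in\mathbb R$ define
\begin{equation}
\frac1{p(\alpha)}=\frac{e^{-2\alpha T}}{\max\{1,\alpha\}}
 +2\int_0^Te^{-2\alpha t}\,dt,\qquad
\ell=\sqrt p,\qquad g=\frac{1-e^{-pT}}{\sqrt p}.
\end{equation}
Given a symmetric $A$, Algorithm 2.1 of \cite{MS} builds a strictly lower
triangular matrix $N$, for $k=1,\dots,n$, by
\begin{equation}\label{eq:alg}
S_k=A_{k:n,k:n}-N_{k:n,1:k-1}N_{k:n,1:k-1}^\top
=\begin{bmatrix}\alpha_k&r_k^\top\\ r_k&*\end{bmatrix},\qquad
N_{k+1:n,k}=g(\alpha_k)\,r_k.
\end{equation}
It returns $L_T=N+\diag(\ell(\alpha_k))$. Since $p>0$, this is well defined
for every symmetric $A$. We put $E_T=A-L_TL_T^\top$. A subscript $k$ on a
scalar function means evaluation at $\alpha_k$. Arithmetic is exact until
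Section~\ref{sec:examples}.

\subsection{Bounds on scalar errors}\label{sec:scalar}

Three functions measure the departure from an ordinary Cholesky step:
\[
b(\alpha)=p(\alpha)-\alpha,\qquad
d(\alpha)=\frac1{g(\alpha)}-\ell(\alpha),\qquad
\delta(\alpha)=\frac1{g(\alpha)^2}-\alpha=b+2\ell d+d^2.
\]

\begin{lemma}[Scalar errors]\label{lem:scalar}
The following hold for every $T>0$.
\begin{enumerate}
\item[(i)] On $\mathbb R$, $p$ is increasing, $b$ is nonnegative and
nonincreasing, and $d,\delta$ are positive and decreasing. Moreover
$b(\alpha)=p(\alpha)(1-\alpha)^+e^{-2\alpha T}$, $b(0)=p(0)=1/(1+2T)$ and
$g^2\le T$.
\item[(ii)] If $\alpha\ge0$, then $\alpha g(\alpha)^2<1$,
$0\le b(0)-b(\alpha)\le\alpha$ and $\delta(\alpha)\ge\alpha e^{-\alpha T}$.
\item[(iii)] If $\alpha T\ge1$, then $b(\alpha)\le\alpha e^{-\alpha T}$,
$d(\alpha)\le2\sqrt\alpha\,e^{-\alpha T}$ and
$\delta(\alpha)\le5\alpha e^{-\alpha T}$.
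\item[(iv)] If $T\ge1$, then $d(0)\le1.5/\sqrt T$, $\delta(0)\le5/T$,
$d(-1/T)\le4/\sqrt T$ and $\delta(-1/T)\le26/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha\ge1$ we have $p(\alpha)=\alpha$. For $\alpha\le1$ the function
$1/p$ is visibly decreasing, and $1-\alpha/p=(1-\alpha)e^{-2\alpha T}$. Hence
\begin{equation}\label{eq:b}
b(\alpha)=\frac{(1-\alpha)^+}{1+2\int_0^Te^{2\alpha t}\,dt},
\end{equation}
which is nonincreasing. With $q=pT$,
\begin{equation}\label{eq:d}
T\ell d=\frac q{e^q-1},\qquad Td^2=\frac q{(e^q-1)^2},
\end{equation}
and both expressions decrease in $q$. Finally $1-e^{-q}\le\sqrt q$ gives
$g^2\le T$. This proves (i).

In (ii), the first claim restates $\delta>0$, and the second follows from the
monotonicity of $b$ and $p$. Since $\alpha\le p\le\alpha+1/(2T)$, we have
$\delta\ge2\ell d\ge2pe^{-pT}\ge2e^{-1/2}\alpha e^{-\alpha T}$, which gives
the third.

For (iii), put $x=\alpha T\le q$. By \eqref{eq:b} and \eqref{eq:d},
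\[
b\le\frac{\alpha}{e^{2x}-1},\qquad \ell d\le\frac{\alpha}{e^x-1},\qquad
d^2\le\frac{\alpha}{(e^x-1)^2}.
\]
For $x\ge1$ these are at most $0.43$, $1.59$ and $0.93$ times
$\alpha e^{-x}$, respectively, and $d\le1.59\sqrt\alpha\,e^{-x}$.

For (iv), at $\alpha=0$ we have $q\ge1/3$. Thus $Td^2\le2.14$,
$T\ell d\le0.85$ and $Tb\le1/2$. At $\alpha=-1/T$ we have
$1/p=e^2+T(e^2-1)\le16T$. Thus $d\le1/(T\sqrt p)\le4/\sqrt T$ and
$1/g=\ell+d\le5/\sqrt T$.
\end{proof}

\subsection{Variational formulation}\label{sec:variational}

Set $\Delta=\diag(\delta_k)$, $D=\diag(d_k)$ and
$\hat L=N+\diag(1/g_k)=L_T+D$.

\begin{lemma}[Symmetric matrices]\label{lem:structure}
For every symmetric $A$ we have $\hat L\hat L^\top=A+\Delta$ and
\begin{equation}\label{eq:residual}
(E_T)_{kk}=-b_k,\qquad
(E_T)_{k+1:n,k}=e^{-p_kT}r_k=d_kN_{k+1:n,k},\qquad
\|N_{k,:}\|^2=A_{kk}-\alpha_k.
\end{equation}
Furthermore, for every $v\in\mathbb R^{n-k+1}$,
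\begin{equation}\label{eq:min}
v^\top S_kv=\min_{x:\ x_{k:n}=v}\Big(x^\top Ax+\sum_{j<k}\delta_jx_j^2\Big),
\end{equation}
and the minimizer satisfies $x_j=-g_j\sum_{i>j}N_{ij}x_i$ for $j<k$.
\end{lemma}

\begin{proof}
Let $X=N+\diag(\lambda_k)$ with arbitrary $\lambda_k$. By \eqref{eq:alg},
\begin{equation}\label{eq:anydiag}
(A-XX^\top)_{kk}=\alpha_k-\lambda_k^2,\qquad
(A-XX^\top)_{k+1:n,k}=(1-\lambda_kg_k)\,r_k.
\end{equation}
The choices $\lambda_k=1/g_k$ and $\lambda_k=\ell_k$ give the identities for
$\hat L$ and $E_T$. The row norm is the definition of $\alpha_k$. Removing
the first $k-1$ columns of $\hat L$ from $\hat L\hat L^\top=A+\Delta$ yields
\[
x^\top Ax+\sum_{j<k}\delta_jx_j^2
=\sum_{j<k}(\hat L^\top x)_j^2+x_{k:n}^\top S_kx_{k:n}.
\]
Back substitution makes the sum on the right vanish.
\end{proof}

For $A\in\mathcal A\setminus\{0\}$, let $L$ be the \emph{canonical factor}.
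It is produced by the ordinary recursion, with a zero column whenever the
pivot is zero. Its pivots are $\pi_k=L_{kk}^2$. Its Schur complements are
$S_k^0=L_{k:n,k:n}L_{k:n,k:n}^\top$, with first column $(\pi_k,r_k^0)$.
Define
\[
\mathcal Z=\{k:\pi_k=0\},\qquad \mathcal R=\{k:\pi_k>0\},\qquad
\mathcal C=\{k:L_{k+1:n,k}\ne0\}\subset\mathcal R.
\]
Then $r_k^0\ne0$ exactly when $k\in\mathcal C$. The number $\nu=|\mathcal Z|$
is the nullity of $A$, and
$A_{\mathcal{RR}}=L_{\mathcal{RR}}L_{\mathcal{RR}}^\top\succ0$. Let $P$ be
the diagonal projector onto the coordinates in $\mathcal Z$, and put
\[
\mu=\min_{k\in\mathcal R}\pi_k,\qquad
\gamma=\min_{k\in\mathcal C}\pi_k\ge\mu,\qquad
\kappa=\frac{\|A\|}{\lambda_{\min}(A_{\mathcal{RR}})}\ge1,\qquad
\theta=\kappa\,\delta(\gamma).
\]
If $\mathcal C$ is empty, that is, if $A$ is diagonal, set $\gamma=\infty$
and $\theta=0$. By Lemma~\ref{lem:scalar}(iii),
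$\theta=\mathcal O(e^{-\gamma T})$.

\begin{lemma}[Comparison of Schur complements]\label{lem:compare}
For all $k$ and $T$ we have $S_k^0\preceq S_k\preceq S_k^0+\theta I$. In
particular,
\begin{equation}\label{eq:compare}
\alpha_k\ge\pi_k,\qquad (\alpha_k-\pi_k)^2+\|r_k-r_k^0\|^2\le\theta^2.
\end{equation}
\end{lemma}

\begin{proof}
Applying back substitution to $x^\top Ax=\|L^\top x\|^2$ shows that
$v^\top S_k^0v=\min\{x^\top Ax:x_{k:n}=v\}$. The minimum is attained at a
vector $x=y+\bar v$, where $\bar v=(0,v)$ and $y$ is supported on
$\mathcal C\cap[1,k)$. Comparison with \eqref{eq:min} gives
$S_k\succeq S_k^0$, hence $\alpha_j\ge\pi_j$ for all $j$.

Minimality gives $y^\top Ax=0$. Therefore
$y^\top Ay=\bar v^\top A\bar v-x^\top Ax\le\|A\|\|v\|^2$, and so
$\|y\|^2\le\kappa\|v\|^2$. On the support of $y$ we have
$\delta_j\le\delta(\gamma)$. Inserting $x$ into \eqref{eq:min} gives
$v^\top S_kv\le v^\top S_k^0v+\theta\|v\|^2$.
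\end{proof}

\subsection{Dependence on $T$}\label{sec:T}

We first fix the matrix. The relevant exponent is
\[
\eta=\min\big(\{\pi_k:k\in\mathcal C\}\cup\{2\pi_k:0<\pi_k<1\}\big)
\in[\mu,\gamma].
\]
If both sets are empty, then $A$ is diagonal with entries in
$\{0\}\cup[1,\infty)$. We then read $e^{-\eta T}$ as zero.

\begin{theorem}[Positive semi-definite matrices]\label{thm:fixed}
Let $A\in\mathcal A\setminus\{0\}$. For $T\ge1/\mu$,
\begin{equation}\label{eq:explicit}
\Big\|E_T+\frac P{1+2T}\Big\|_F
\le\big(3\sqrt{\mu\tr A}+8\sqrt\nu\,\kappa\mu\big)e^{-\mu T}.
\end{equation}
There are $c,C>0$, depending on $A$, such that for all large $T$,
\begin{equation}\label{eq:exact}
c\,e^{-\eta T}\le\Big\|E_T+\frac P{1+2T}\Big\|_F\le C\,e^{-\eta T},\qquad
\Big\|L_T-L-\frac P{\sqrt{1+2T}}\Big\|_F\le C\sqrt T\,e^{-\eta T}.
\end{equation}
The factor $\sqrt T$ in the last bound can be omitted if $A\succ0$.
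\end{theorem}

\begin{proof}
Put $F=E_T+P/(1+2T)$. We estimate $F$ column by column, identify its largest
entries, and then treat the factor.

\step{Step 1: Explicit bound.}
For $k\in\mathcal Z$, \eqref{eq:residual} and Lemma~\ref{lem:scalar}(ii) give
$0\le F_{kk}\le\alpha_k$ and $\|F_{k+1:n,k}\|\le\|r_k\|$. Hence
$F_{kk}^2+2\|F_{k+1:n,k}\|^2\le2\theta^2$ by \eqref{eq:compare}. For
$k\in\mathcal R$ we have $b_k\le b(\mu)$ and $d_k\le d(\mu)$. Since
$\|N\|_F^2\le\tr A$,
\[
\|F\|_F^2\le2\nu\kappa^2\delta(\mu)^2+|\mathcal R|\,b(\mu)^2+2d(\mu)^2\tr A.
\]
By Lemma~\ref{lem:scalar}(iii) and $|\mathcal R|\mu\le\tr A$, the right side
is at most $(50\nu\kappa^2\mu^2+9\mu\tr A)e^{-2\mu T}$. This proves
\eqref{eq:explicit}.

\step{Step 2: Convergence rate.}
For $k\in\mathcal R$ we have
$0\le\alpha_k-\pi_k\le p_k-\pi_k\le\theta+b(\pi_k)$, which is exponentially
small. So $e^{-\alpha_kT}\sim e^{-p_kT}\sim e^{-\pi_kT}$ as $T\to\infty$. By
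\eqref{eq:residual} and Lemma~\ref{lem:scalar}(i),
\[
\|F_{k+1:n,k}\|\sim\|r_k^0\|e^{-\pi_kT}\quad(k\in\mathcal C),\qquad
|F_{kk}|\sim\pi_k(1-\pi_k)e^{-2\pi_kT}\quad(0<\pi_k<1).
\]
If $\pi_k\ge1$, then $F_{kk}=0$. Every remaining entry on or below the
diagonal is at most $\theta=\mathcal O(e^{-\gamma T})$ in modulus. As
$\gamma\ge\eta$, the two-sided bound follows.

\step{Step 3: Convergence of the factor.}
For $k\in\mathcal C$ we have
$g_k^{-2}-\pi_k=\alpha_k-\pi_k+\delta_k\in[0,2\theta]$, so
$g_kr_k-L_{k+1:n,k}=\mathcal O(\theta)$. For $k\notin\mathcal C$ we have
$L_{k+1:n,k}=0$ and $\|g_kr_k\|\le g_k\theta$. Here $g_k\le\mu^{-1/2}$ on
$\mathcal R$ and $g_k\le\sqrt T$ on $\mathcal Z$.

On the diagonal, for $k\in\mathcal R$,
$0\le p_k-\pi_k\le\theta+|F_{kk}|=\mathcal O(e^{-\eta T})$. For
$k\in\mathcal Z$, $0\le p_k-p(0)\le\alpha_k\le\theta$, so
$0\le\ell_k-\sqrt{p(0)}\le\frac12\theta\sqrt{1+2T}$. The factor $\sqrt T$
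arises only from $\mathcal Z$.
\end{proof}

Thus $\|E_T\|_F=\sqrt\nu/(1+2T)+\mathcal O(e^{-\eta T})$. For every singular
matrix the rate in \eqref{eq:known} is attained, and the smallest valid
constant is $\bar C=\sqrt\nu/2$. For $A\succ0$, the bound \eqref{eq:explicit}
does not involve the condition number. The threshold $1/\mu$ can be
arbitrarily large, however, so we next consider all $T$.

\begin{theorem}[Uniform bounds]\label{thm:uniform}
Let $A\in\mathcal A$, and let $\omega\ge0$ satisfy $\omega\le\pi_k$ for all
$k$. The choice $\omega=0$ is always allowed. For every $T>0$,
\begin{equation}\label{eq:uniform}
\|E_T\|_F^2\le n\,b(\omega)^2+2d(\omega)^2(\tr A-n\omega).
\end{equation}
For each $T$ and $\omega$, equality holds at $A=\omega I$, and $2d(\omega)^2$
cannot be replaced by a smaller number independent of $n$. For $T\ge1$,
\begin{equation}\label{eq:simple}
\|E_T\|_F\le\frac{\sqrt n}{1+2T}+2.2\sqrt{\frac{\tr A}T},\qquad
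\|E_T\|\le3\sqrt{\frac{\|A\|}T}+\frac{14}T.
\end{equation}
For each $n\ge2$ and $T\ge1$, some $A\in\mathcal A$ with $\tr A\le1$ has
$\|E_T\|_F\ge1/(4\sqrt T)$.
\end{theorem}

\begin{proof}
\textit{Step 1: Upper bounds.}
By \eqref{eq:residual},
\begin{equation}\label{eq:frob}
\|E_T\|_F^2=\sum_kb_k^2+2\sum_{k<n}d_k^2\|N_{:,k}\|^2,\qquad
\|N\|_F^2=\tr A-\sum_k\alpha_k.
\end{equation}
Since $\alpha_k\ge\omega$, monotonicity gives \eqref{eq:uniform}. Next,
$L_T=\hat L-D$ gives $E_T=\hat LD+D\hat L^\top-D^2-\Delta$. Here
$\|\hat L\|^2\le\|A\|+\delta(0)$, $\|D\|\le d(0)$ and
$\|\Delta\|\le\delta(0)$. Lemma~\ref{lem:scalar}(iv) now yields both parts of
\eqref{eq:simple}.

\step{Step 2: Optimality of the constants.}
For $A=\omega I$ we have $N=0$, so equality holds. Now take
$A=\omega I+ww^\top$ with $w=(\sqrt\beta,\dots,\sqrt\beta,\sqrt\Lambda)^\top$
and $\beta,\Lambda>0$. Its pivots are at least $\omega$. By induction,
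$S_k=\omega I+\sigma_kw_{k:n}w_{k:n}^\top$, where $\sigma_1=1$ and, for
$k<n$,
\[
\alpha_k=\omega+\beta\sigma_k,\qquad
\sigma_{k+1}=\sigma_k(1-g_k^2\beta\sigma_k).
\]
This sequence does not depend on $\Lambda$ or $n$. It is positive and
decreasing because $g_k^2\alpha_k<1$. It tends to zero because $g$ has a
positive minimum on $[\omega,\omega+\beta]$. The last row of $N$ has squared
norm $\Lambda(1-\sigma_n)$. Therefore
\[
\|E_T\|_F^2\ge2d(\omega+\beta)^2\Lambda(1-\sigma_n),\qquad
\tr A-n\omega=\Lambda+(n-1)\beta.
\]
Let $\Lambda\to\infty$, then $n\to\infty$, then $\beta\to0$.

\step{Step 3: Optimality of the rate.}
Take
\begin{equation}\label{eq:rankone}
A=ww^\top,\qquad w=\big((2T)^{-1/2},\,2^{-1/2},\,0,\dots,0\big)^\top.
\end{equation}
Then $\alpha_1=1/(2T)$, $\|r_1\|=1/(2\sqrt T)$ and $p_1T\le1$. Hence
$\|E_T\|_F^2\ge2e^{-2}\|r_1\|^2\ge1/(16T)$.
\end{proof}

By \eqref{eq:d}, $\sqrt{2T}\,d(0)\to1/(\sqrt e-1)\approx1.54$. This is the
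optimal dimension-free coefficient of $\sqrt{\tr A/T}$ as $T\to\infty$.

\subsection{Choice of the diagonal}\label{sec:diagonal}

The recursion \eqref{eq:alg} never reads the diagonal of $L_T$, so we may
choose that diagonal freely. Define
\[
J_k(\lambda)=(\lambda^2-\alpha_k)^2+2(1-\lambda g_k)^2\|r_k\|^2.
\]
This is the local functional of \cite[Section 2.1]{MS}, with the column held
at $g_kr_k$. Let
\begin{equation}\label{eq:rule}
\lambda_k\ \text{ minimize }J_k\text{ over }
\Big\{\ell_k,\ 1/g_k,\ \sqrt{\alpha_k^+}\Big\},\qquad
\tilde L_T=N+\diag(\lambda_k),\qquad
\tilde E_T=A-\tilde L_T\tilde L_T^\top.
\end{equation}
The extra work is one norm and a few scalar operations per column. No
permutation is involved.

\begin{theorem}[Exponential convergence on the whole cone]\label{thm:diagonal}
For every $A\in\mathcal A$ and $T>0$ we have
$\|\tilde E_T\|_F\le\|E_T\|_F$. Moreover,
\begin{equation}\label{eq:tilde}
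\|\tilde E_T\|_F\le\frac{5\sqrt n}T\quad(T\ge1),\qquad
\|\tilde E_T\|_F\le8\sqrt n\,\kappa\gamma\,e^{-\gamma T}\quad(T\ge1/\gamma),
\end{equation}
and $\|\tilde L_T-L\|_F=\mathcal O(e^{-\gamma T/2})$. For diagonal $A$ the
last two statements mean $\tilde L_T=L$. For $n\ge2$ and $T\ge1$, the matrix
\eqref{eq:rankone} has $\|\tilde E_T\|_F\ge1/(4T)$.
\end{theorem}

\begin{proof}
By \eqref{eq:anydiag}, $\|\tilde E_T\|_F^2=\sum_kJ_k(\lambda_k)$. We bound
this sum by testing the three candidates. For diagonal $A$, the third makes
every term zero.

\step{Step 1: Uniform bounds.}
The candidate $\ell_k$ gives $\|\tilde E_T\|_F\le\|E_T\|_F$. The candidate
$1/g_k$ gives $J_k(1/g_k)=\delta_k^2\le\delta(0)^2$, which proves the first
bound in \eqref{eq:tilde}.

\step{Step 2: Convergence rate.}
For $k\in\mathcal C$ we have $J_k(1/g_k)\le\delta(\gamma)^2\le\theta^2$. For
$k\notin\mathcal C$ we use $0\le\sqrt{\alpha_k}\,g_k<1$ and
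\eqref{eq:compare} to get
$J_k(\sqrt{\alpha_k})\le2\|r_k\|^2\le2\theta^2$. Hence
$\|\tilde E_T\|_F\le\sqrt{2n}\,\theta$, and Lemma~\ref{lem:scalar}(iii) gives
the second bound.

It also follows that $|\lambda_k^2-\pi_k|\le3\theta$, so
$|\lambda_k-L_{kk}|\le\sqrt{3\theta}$. The off-diagonal error is
$\mathcal O(\sqrt T\theta)$ by Step 3 of the proof of
Theorem~\ref{thm:fixed}.

\step{Step 3: Lower bound.}
For \eqref{eq:rankone}, we have
$\sqrt{\alpha_1}\,g_1\le\ell_1g_1\le1-e^{-1}$. So $J_1(\ell_1)$ and
$J_1(\sqrt{\alpha_1})$ are at least $1/(16T)$. By Lemma~\ref{lem:scalar}(ii),
$J_1(1/g_1)=\delta_1^2\ge1/(4eT^2)\ge1/(16T^2)$.
\end{proof}

\subsection{Nearly semi-definite matrices}\label{sec:near}

Storing a singular matrix can move it slightly outside $\mathcal A$. For
$n\ge2$, $T\ge3$ and $\epsilon>0$, define the worst residuals
\[
\mathcal E_{1/2}(T,\epsilon)=\sup_{-\epsilon I\preceq A\preceq I}\|E_T\|_F,
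\qquad
\mathcal E_1(T,\epsilon)=\sup_{-\epsilon I\preceq A\preceq I}\|\tilde E_T\|_F.
\]
The subscript records the uniform rate found above. We write $\asymp_n$ for
equality up to positive factors depending only on $n$.

\begin{theorem}[Nearly semi-definite matrices]\label{thm:near}
Let $s\in\{1/2,1\}$ and $z=\epsilon\,T^{n-1}/(\log T)^{n-2}$. There are
$z_n,c_n>0$, depending only on $n$, such that
\begin{equation}\label{eq:near}
\mathcal E_s(T,\epsilon)\asymp_nT^{-s}+\frac z{\log(1/z)}\quad(z\le z_n),
\qquad
\mathcal E_s(T,\epsilon)\ge c_n\quad(z>z_n).
\end{equation}
Consequently, for all sufficiently small $\epsilon$,
\begin{equation}\label{eq:best}
\inf_{T\ge3}\mathcal E_s(T,\epsilon)\asymp_n
\Big(\frac\epsilon{\log^{n-1}(1/\epsilon)}\Big)^{s/(n-1+s)}.
\end{equation}
\end{theorem}

\begin{proof}
A small pivot receives a shift $\delta_j$ that absorbs the perturbation. A
large pivot amplifies the perturbation only by a controlled factor. We use
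this to bound the pivots from below, and then build a matrix whose pivots are
just large enough to receive almost no shift. Put
\[
B=3\cdot4^{n-1}(n+2)^{n-2}\ge4n,\qquad
z_n=\min\{e^{-2}(6n)^{2-n},\,1/(8nB)\}.
\]
In Steps 1--3 we assume $z\le z_n$.

\step{Step 1: Lower bounds on the pivots.}
Let $-\epsilon I\preceq A\preceq I$ and $\zeta=(6n)^{n-2}z\le e^{-2}$. We
claim that
\begin{equation}\label{eq:pivots}
\alpha_k^-\le\frac1T\quad(k<n),\qquad
\alpha_n^-\le2\xi,\quad\text{where }
\xi=\frac\zeta T+\frac\zeta{\log(1/\zeta)}<\frac12.
\end{equation}
Argue by induction on $k$. By \eqref{eq:residual}, the rows $i<k$ of $N$ have
squared norm at most $2$. Row $k$ has squared norm at most
$\rho^2:=1+\alpha_k^-$.

Let $x$ be the minimizer in \eqref{eq:min} for $v=e_1$, so that $x_k=1$ and
$x_i=0$ for $i>k$. Put $Y_j=\rho^2+\sum_{j\le i<k}x_i^2$ for $j\le k$. Then
$\|x\|^2\le Y_1$. The formula for the minimizer and the Cauchy--Schwarz
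inequality give $x_j^2\le2ng_j^2Y_{j+1}$ for $j<k$.

Let $\tau=(\log T)/(2T)<1$ and $K=3n/\tau$. If $\alpha_j>\tau$, then
$g_j^2<1/\tau$ and $Y_j\le KY_{j+1}$. Otherwise
$\delta_j\ge\delta(\tau)\ge\tau/\sqrt T$ by Lemma~\ref{lem:scalar}(ii). In
either case,
\[
Y_j\le KY_{j+1}+\frac{\sqrt T}\tau\,\delta_jx_j^2.
\]
Iterate this over $j<m:=\min\{k,n-1\}$. Since $\epsilon K^{n-2}=\zeta/T$ and
$\epsilon K^{n-3}\sqrt T/\tau=\zeta/(3n\sqrt T)\le1$, we obtain
\[
\epsilon Y_1\le\frac\zeta TY_m+\sum_{j<m}\delta_jx_j^2.
\]
Now \eqref{eq:min} and $x^\top Ax\ge-\epsilon Y_1$ give
\begin{equation}\label{eq:key}
\alpha_k\ge-\frac\zeta TY_m+\sum_{m\le j<k}\delta_jx_j^2.
\end{equation}
For $k<n$ this says $\alpha_k\ge-(\zeta/T)(1+\alpha_k^-)$. Hence
$\alpha_k^-\le2\zeta/T\le1/T$.

For $k=n$, \eqref{eq:key} reads
\[
\alpha_n\ge-\frac\zeta T\rho^2+\Big(\delta_{n-1}-\frac\zeta T\Big)x_{n-1}^2,
\qquad\text{where } x_{n-1}^2\le g_{n-1}^2\rho^2.
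\]
Let $\tau'=\log(1/\zeta)/T$. If $\alpha_{n-1}\le\tau'$, then
$\delta_{n-1}\ge\tau'\zeta\ge\zeta/T$, and the last term is nonnegative.
Otherwise $g_{n-1}^2<1/\tau'$, and that term is at least
$-\rho^2\zeta/\log(1/\zeta)$. Thus $\alpha_n\ge-\xi(1+\alpha_n^-)$, which
proves \eqref{eq:pivots}.

\step{Step 2: Upper bound on the residual.}
By \eqref{eq:pivots} we have $\|N\|_F^2\le2n$. Lemma~\ref{lem:scalar} gives
$b_k\le b(0)+\alpha_k^-$ for all $k$. For $k<n$ it also gives
$d_k\le4/\sqrt T$ and $\delta_k\le26/T$. For $E_T$ we use \eqref{eq:frob}.
For $\tilde E_T$ we test the candidates $1/g_k$ for $k<n$, and
$\sqrt{\alpha_n^+}$ for $k=n$. The results are
\[
\|E_T\|_F\le\frac{2\sqrt n}T+8\sqrt{\frac nT}+2\xi,\qquad
\|\tilde E_T\|_F\le\frac{26\sqrt n}T+2\xi.
\]
Since $\zeta/\log(1/\zeta)\asymp_nz/\log(1/z)$, the upper bound in
\eqref{eq:near} follows.

\step{Step 3: Lower bound on the residual.}
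The matrix \eqref{eq:rankone} gives $\mathcal E_s\ge T^{-s}/4$. This suffices
if $z<1/T$. It also suffices if $(n+2)\log T>T/4$, since $T$ is then bounded
in terms of $n$. In the remaining case the numbers
\[
t_j=\frac{(n+2)\log T}T\quad(j\le n-2),\qquad t_{n-1}=\frac{3\log(1/z)}T
\]
lie in $[1/T,1/4]$. Let $M\in\mathbb R^{n\times(n-1)}$ be bidiagonal, with
$M_{jj}=\sqrt{t_j}$ and $M_{j+1,j}=-1/2$. Put
\[
A=MM^\top-h\,e_ne_n^\top,\qquad h=\frac z{2B\log(1/z)}.
\]
Since $\|M\|\le1$, we have $A\preceq I$. Every vector $y$ satisfies
$y_{j+1}=2\sqrt{t_j}\,y_j-2(M^\top y)_j$. Hence
\[
|y_n|\le\Pi|y_1|+2\sum_j|(M^\top y)_j|,\qquad
\Pi^2=\prod_{j<n}4t_j=\frac{\epsilon B\log(1/z)}z.
\]
By the Cauchy--Schwarz inequality,
\[
y_n^2\le\Big(\frac{\Pi^2}\epsilon+4n\Big)
\big(\epsilon y_1^2+\|M^\top y\|^2\big)
\le\frac{\epsilon y_1^2+\|M^\top y\|^2}h.
\]
Thus $A\succeq-\epsilon I$.

The leading block of $A$ of order $n-1$ is positive definite, with pivots
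$t_j$. Lemma~\ref{lem:compare}, applied to that block, gives
$\alpha_j\ge t_j$ for $j<n$. Let $x_n=1$ and
$x_j=\prod_{i=j}^{n-1}(4t_i)^{-1/2}$, so that $M^\top x=0$. Then
\eqref{eq:min} gives
\[
\alpha_n\le-h+\sum_{j<n}\delta(t_j)x_j^2.
\]
By Lemma~\ref{lem:scalar}(iii), the term $j=n-1$ is at most $\frac54z^3$.
Every other term is at most $\frac54T^{-n-2}\,T^{n-1}\le\frac54z^3$. The sum
is therefore at most $2nz^3$, which is at most $h/2$ because $z\le1/(8nB)$.

Hence $\alpha_n\le-h/2$. By \eqref{eq:anydiag}, the $(n,n)$ entry of the
residual has modulus at least $h/2$, whatever diagonal is chosen. This
completes the first part of \eqref{eq:near}. For $z>z_n$, decrease $\epsilon$
until $z=z_n$ and use that $\mathcal E_s$ is nondecreasing in $\epsilon$.

\step{Step 4: The best evolution time.}
Define $T_*$ by $T_*^{\,n-1+s}=\log^{n-1}(1/\epsilon)/\epsilon$. For small
$\epsilon$ we have $\log T_*\asymp_n\log(1/\epsilon)$. At $T=T_*$ this gives
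$z\asymp_nT_*^{-s}\log T_*$, so both terms in \eqref{eq:near} have order
$T_*^{-s}$. The first term decreases with $T$. The second increases with $T$
as long as $z\le z_n$, and beyond that point $\mathcal E_s\ge c_n$. This
proves \eqref{eq:best}.
\end{proof}

\section{Numerical examples}\label{sec:examples}

The examples below can be checked by hand.

\subsection{Exact arithmetic}

Figure 2 of \cite{MS} concerns a Mat\'ern matrix of nullity $10$ with
$\sqrt{10}/(2\|A\|_F)=0.087990782$. At $T=100$, the leading term in
Theorem~\ref{thm:fixed} predicts the relative residual
\[
\frac{\sqrt{10}}{201\,\|A\|_F}=8.7553017\times10^{-4}.
\]
The data supplied with that figure agree to all eight digits.

The worst case is far larger. At $T=10^{14}$, the value used in the
experiments of \cite{MS}, the $2\times2$ matrix \eqref{eq:rankone} has
residual at least $2.5\times10^{-8}$. With the diagonal \eqref{eq:rule},
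every $2\times2$ semi-definite matrix has residual below $7.1\times10^{-14}$.

\subsection{Double precision}

A single rounding error can play the role of $\epsilon$ in
Theorem~\ref{thm:near}. Let $\fl$ denote rounding to nearest in IEEE double
precision. Take $T=2^{46}\approx7\times10^{13}$, $h=2^{-18}$ and
$c=1+3\cdot2^{-28}$. Then $c^2=1+6\cdot2^{-28}+9\cdot2^{-56}$, so
$\fl(c^2)=c^2+7\cdot2^{-56}$. The matrix
\[
A=\begin{bmatrix}
1&c&0&0\\ c&\fl(c^2)+h^2&h&0\\ 0&h&1+h^2&h\\ 0&0&h&1/2
\end{bmatrix}
\]
is exactly representable. It is positive definite, because its exact pivots
satisfy
\[
\pi_1=1,\qquad\pi_2=h^2(1+7\cdot2^{-20}),\qquad
\pi_3=1+h^2-\frac{h^2}{\pi_2}>h,\qquad
\pi_4=\frac12-\frac{h^2}{\pi_3}>\frac12-h.
\]

Run Algorithm 2.1 of \cite{MS} with its elementary operations and its
functions $e^x$ and $(e^x-1)/x$ correctly rounded. Assume that each inner
product is rounded before it is subtracted. For a pivot $\alpha\in\{1,h^2\}$
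we have $\alpha T\ge1024$. All exponentials then underflow, and the other
nonzero quantities are powers of two up to sign. So the computed values are
exactly $\ell=\sqrt\alpha$ and $g=1/\sqrt\alpha$. The algorithm obtains, in
turn,
\[
\alpha_1=1,\quad N_{21}=c,\quad\alpha_2=h^2,\quad N_{32}=1,\quad
\alpha_3=h^2,\quad N_{43}=1.
\]
Whatever real number is placed in the last diagonal position, the $(4,4)$
entry of the reconstruction is at least $1$, whereas $A_{44}=1/2$. As
$\|A\|_F<2.5$, the relative residual exceeds $1/5$. The algorithm is
therefore not backward stable, even on positive definite input.

\section{Discussion}

The identity $\hat L\hat L^\top=A+\Delta$ accounts for all the rates above.
On the cone, both the $1/T$ term for a singular matrix and the $T^{-1/2}$
worst case come from the diagonal of $L_T$. The rule \eqref{eq:rule} removes
them at negligible cost. Outside the cone the difficulty lies in the
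off-diagonal entries. The shift $\delta(\alpha)$ decays exponentially in
$\alpha T$, which makes convergence fast but leaves moderately small pivots
unprotected.

When $\epsilon$ is known, diagonal loading restores accuracy. Applying
\eqref{eq:rule} to $A+\epsilon I\in\mathcal A$ reconstructs $A$ to within
$\sqrt n\,(\epsilon+5/T)$ for $T\ge1$. By \eqref{eq:best}, no choice of $T$
can replace such a shift. These are worst-case statements, and they do not
contradict the good accuracy reported in \cite{MS} on kernel and difference
matrices.

Two questions remain. The constants in Theorem~\ref{thm:near} depend on $n$,
and we have not optimized them. That theorem also concerns normwise
perturbations of the input. We have shown that rounding inside the algorithm
can destroy the factorization, but we have not determined the best worst-case
accuracy under componentwise rounding errors.

\section*{Use of AI}
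This paper, including its proofs, was written by an AI system. No code was
run.

\begin{thebibliography}{9}
\bibitem{An} W.~N. Anderson, Jr., \emph{Shorted operators}, SIAM J. Appl.
Math., 20 (1971), pp.~520--525.
\bibitem{FO} H.-r. Fang and D.~P. O'Leary, \emph{Modified Cholesky
algorithms: a catalog with new approaches}, Math. Program., 115 (2008),
pp.~319--349.
\bibitem{GM} P.~E. Gill and W.~Murray, \emph{Newton-type methods for
unconstrained and linearly constrained optimization}, Math. Program., 7
(1974), pp.~311--350.
\bibitem{Hi} N.~J. Higham, \emph{Analysis of the Cholesky decomposition of a
semi-definite matrix}, in Reliable Numerical Computation, Oxford University
Press, 1990, pp.~161--185.
\bibitem{Ka} W.~Kahan, \emph{Numerical linear algebra}, Canad. Math. Bull., 9
(1966), pp.~757--801.
\bibitem{MS} R.~Manavalan and C.~B. Sch\"onlieb, \emph{Finite-time Cholesky
factorization}, arXiv:2611.09706, 2026.
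\bibitem{Wr} S.~J. Wright, \emph{Modified Cholesky factorizations in
interior-point algorithms for linear programming}, SIAM J. Optim., 9 (1999),
pp.~1159--1191.
\end{thebibliography}

\end{document}
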